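# The Breakdown Point of Minimum S-Divergence Estimators with a Nonpositive Model Exponent

Claude

*Autonomous unpublished manuscript*

**Summary.** The S-divergence raises the data density to a power $A$ and the model density to a power $B$. Its known breakdown guarantees require $B>0$. We determine how far this requirement can be relaxed, for contaminating densities of bounded $L^A$ norm and a locally bounded population criterion. For $B\le0$ we find the exact breakdown point in every location model on $\mathbb R^d$ with a positive, continuous, unimodal density. If $-1/d<B\le0$, it equals $1/2$ in suitable $t$ models when the contamination has norm at most that of the model. If $B\le-1/d$, it is zero in every location model, unimodal or not. Thus a Cressie–Read estimator of location with $\lambda>0$ can be robust in this sense exactly when $\lambda<1/d$. In unimodal models with unknown scale the boundary moves to $B=0$.

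## 1. Introduction

Ghosh et al. (2017) joined the power divergences (PD) of Cressie and Read (1984) and the density power divergences of Basu et al. (1998) in the family

$$S_{(\alpha,\lambda)}(h,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bh^A+\frac1B\int h^{1+\alpha},\tag{1}$$

where $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$. The choice $\alpha=0$ gives the PD family, with maximum likelihood at $\lambda=0$ and Pearson's chi-square at $\lambda=1$. For $A,B>0$, and under conditions which limit the concentration of the contamination, they obtained a breakdown point of at least $1/2$ in location models. Their Poisson simulations and their second order influence analysis, which follows Lindsay (1994), both indicate instability for large positive $\lambda$.

Later work has kept the sign restriction on $B$. Roy et al. (2023) give lower bounds in general models for $A,B\ge0$. Their bound vanishes at $B=0$, where they show that it is attained by the normal model, and they note that their analysis gives nothing for $B<0$. The optimality theorem of Roy et al. (2026), for a larger family, also takes the model exponent to be positive.

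This paper treats the region $B\le0$. Under the conditions set out in Section 2, we give a formula for the breakdown point in all unimodal location models, and we show that a location model with positive breakdown point exists if and only if

$$B>-\frac1d,\qquad\text{that is,}\qquad \lambda<\frac{\alpha+1/d}{1-\alpha}.$$

The impossibility half needs no symmetry, smoothness or unimodality.

The closest technical precedents concern M-estimators. Huber (1984) proved breakdown point $1/2$ on the line for symmetric, unbounded, sublinear losses with a rising and then falling derivative; see also Zhang and Li (1998). Mizera and Müller (1999) studied regularly varying, approximately subadditive losses in regression. Our proof of stability uses the subadditivity idea of that literature. To our knowledge the matching converse for multivariate losses with convex level sets, and the boundary $-1/d$, are new.

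Section 2 fixes the setting. Section 3 derives the exact breakdown point, and Section 4 establishes the boundary, together with its finite sample form. Section 5 considers unknown scale and general models, and Section 6 concludes.

We write $\|\cdot\|_A$ for the $L^A$ norm, $V(y,r)$ for the closed ball with centre $y$ and radius $r$, and $|Q|$ for the volume of a set $Q$. The distribution with density $f$ is $F$. Positive constants $c,C$ may change from line to line.

## 2. The Minimum S-Divergence Functional when $B\le0$

### 2.1. The Criterion

Throughout, $0\le\alpha<1$ and $b=-B\ge0$, so that $A=1+\alpha+b\ge1$. Let $f\in L^{1+\alpha}$ be a density on $\mathbb R^d$ and put $f_\theta(x)=f(x-\theta)$.

**Definition 2.1.** The density $f$ is *unimodal* if it is positive and continuous and all the sets $\{f\ge s\}$ are convex.

For $0<s<\sup f$ these sets have interior points and finite volume, so they are compact. A unimodal density therefore attains its maximum and vanishes at infinity. When $B=0$ we always assume that $f$ is unimodal, and (1) is read as its limit $\int h^A\log(h/f)-A^{-1}\int(h^A-f^A)$.

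Set $\rho=f^{-b}$ if $B<0$, and $\rho=\log(\max f/f)$ if $B=0$. Up to a positive factor and terms free of $\theta$, the divergence $S_{(\alpha,\lambda)}(h,f_\theta)$ is

$$L_h(\theta)=\int h^A(x)\,\rho(x-\theta)\,dx .$$

We denote the set of minimizers of $L_h$ by $T(h)$.

For a density $h\in L^A$ this set is nonempty. Indeed, $L_h$ is the increasing limit of the continuous functions obtained by truncating $\rho$, so it is lower semicontinuous. Also $L_h(\theta)\to\infty$ as $|\theta|\to\infty$, because $f_\theta\to0$ in measure on bounded sets.

We make one assumption on the true density $g$, which need not belong to the model.

**(G)** $g\in L^A$, and $L_g$ is bounded on bounded sets.

This holds, for example, when $g=f$ is a normal, Laplace or $t$ density. It implies that $\rho$ is locally integrable, since by Fubini's theorem

$$\int_{|\theta|\le 2r}L_g(\theta)\,d\theta\ \ge\ \int_{|x|\le r}g^A\ \int_{|z|\le r}\rho .$$

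### 2.2. The Contamination

Let $\mathcal K_m$ be the class of densities $k$ with $\|k\|_A\le m$ and $L_k$ finite everywhere. Here $m>0$ is arbitrary if $A>1$, and $m=1$ if $A=1$.

**Definition 2.2.** There is *breakdown at* $\epsilon\in(0,1)$ if the union of the sets $T((1-\epsilon)g+\epsilon k)$ over $k\in\mathcal K_m$ is unbounded. The breakdown point $\epsilon^*(g,m)$ is the infimum of such $\epsilon$.

The natural choice at the model is $m=\|f\|_A$, which admits all translates of $f$ and all their mixtures with finite criterion. At $B=0$ this is the norm bound in assumption (BP3) of Ghosh et al. (2017). For $B<0$ we have replaced their exponent $1+\alpha$ by $A$. We do not require the contamination to be asymptotically singular to the model.

All our negative results for the population location and location-scale functionals use the following construction. It takes a maximum in place of a sum, and so avoids cross terms in $h^A$.

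**Lemma 2.1.** *Let $g\in L^A$, let $\rho$ be locally integrable, and let $0<\epsilon<1$ and $0<\gamma<\epsilon m$. There are a number $t\ge(\epsilon m-\gamma)^A$ and a bounded function $p\ge0$ of bounded support, with $\|p\|_A\le\gamma$, for which the following holds with $g_0=(1-\epsilon)g+p$. For every cube $Q$ of sufficiently small volume, wherever it is placed, some $k\in\mathcal K_m$ makes $h=(1-\epsilon)g+\epsilon k$ satisfy*

$$t\,\frac{1_Q}{|Q|}\ \le\ h^A\ \le\ t\,\frac{1_Q}{|Q|}+g_0^A .\tag{2}$$

*Proof.* If $A=1$, take $p=0$, $t=\epsilon$ and $k=1_Q/|Q|$.

If $A>1$, let $p$ be $\epsilon$ times the uniform density on a cube so large that $\|p\|_A\le\gamma$. Put $t=(\epsilon m-\gamma)^A$ and $v=(t/|Q|)^{1/A}1_Q$. For small $|Q|$ we have $\int v\le\epsilon$. Consider

$$h=\max\{(1-\epsilon)g+sp,\ v\},\qquad 0\le s\le1 .$$

Its integral is continuous in $s$, at most 1 at $s=0$, and at least 1 at $s=1$. Choose $s$ to make it 1. Then $k=\{h-(1-\epsilon)g\}/\epsilon$ is a density with $\epsilon k\le p+v$. Hence $k$ is bounded, has bounded support, and satisfies $\|k\|_A\le m$. Inequality (2) is immediate. ∎

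For a bounded density $w$ of bounded support, write $\rho_w(z)=\int w(x)\rho(x+z)\,dx$. Suppose that (G) holds and that there is no breakdown at $\epsilon$, so that all minimizers lie in a ball $V(0,R)$. Let $w$ be uniform on a small cube $Q$ centred at 0. Apply (2) to $Q+y$ and compare the criterion at a minimizer with its value at $\theta$. This gives

$$\inf_{|\tau|\le R}\rho_w(y-\tau)\ \le\ \rho_w(y-\theta)+t^{-1}L_{g_0}(\theta)\qquad\text{for all }y,\theta .\tag{3}$$

The function $L_{g_0}$ is locally bounded and does not depend on $Q$ or $y$.

## 3. The Exact Breakdown Point under Unimodal Location Models

For unimodal $f$ define

$$\omega(z)=\sup_x\{\rho(x)-\rho(x+z)\},\qquad \kappa=\limsup_{|z|\to\infty}\frac{\omega(z)}{\rho(z)} .$$

When the fit moves by $-z$, an outlier gains at most $\omega(z)$, while a central observation loses about $\rho(z)$. The function $\omega$ is nonnegative and subadditive, and

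$$\omega(z)\ge\rho(-z)-\rho(0).\tag{4}$$

Applying (4) to $z$ and $-z$ shows that $1\le\kappa\le\infty$.

**Theorem 3.1.** *Let $B\le0$, let $f$ be unimodal, and assume (G). Then*

$$\epsilon^*(g,m)=\frac{\|g\|_A}{\|g\|_A+\kappa^{1/A}\,m},\tag{5}$$

*where the right side is 0 if $\kappa=\infty$.*

*Proof.* **Step 1: there is no breakdown below (5).** Suppose that $\kappa(\epsilon m)^A<(1-\epsilon)^A\|g\|_A^A$. Choose $\kappa'>\kappa$, $\delta\in(0,1)$ and $a$ such that

$$\beta:=(1-\delta)(1-\epsilon)^A\int_{|x|\le a}g^A-\kappa'\big(\epsilon m+\|g1_{|x|>a}\|_A\big)^A>0 .$$

Outside some ball, $\omega\le\kappa'\rho$. Given a bounded set of values of $z$, a distant fixed $z_0$ gives

$$\omega(z)\le\omega(z-z_0)+\omega(z_0)\le\kappa'\{\rho(z-z_0)+\rho(z_0)\},$$

so $\omega$ is locally bounded. Since $\rho(x+z)\ge\rho(z)-\omega(x)$ and $\rho(z)\to\infty$, for all large $|z|$ we have

$$\rho(x+z)-\rho(x)\ \ge\ \begin{cases}(1-\delta)\rho(z),&|x|\le a,\\ -\kappa'\rho(z),&|x|>a.\end{cases}$$

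Integrate against $h^A$, where $h=(1-\epsilon)g+\epsilon k$. Use $h\ge(1-\epsilon)g$ inside the ball and Minkowski's inequality outside it. The result is

$$L_h(-z)-L_h(0)\ge\beta\rho(z)>0$$

for all $z$ outside a ball which does not depend on $k\in\mathcal K_m$. So there is no breakdown.

For the converse, suppose that there is no breakdown at $\epsilon$. Fix $\gamma$ as in Lemma 2.1 and let the cube in (3) shrink to a point. By continuity of $\rho$,

$$\min_{|\tau|\le R}\rho(y-\tau)\ \le\ \rho(y-\theta)+t^{-1}L_{g_0}(\theta)\qquad\text{for all }y,\theta .\tag{6}$$

**Step 2: $\rho$ has bounded increments.** Fix $a>0$ and let $C_a=t^{-1}\sup_{|\theta|\le R+a}L_{g_0}(\theta)$. The sets $\Gamma_s=\{\rho\le s\}$, for $s\ge\min\rho$, are compact and convex. By (6),

$$\Gamma_s+V(0,R+a)\ \subset\ \Gamma_{s+C_a}+V(0,R).$$

Support functions add under Minkowski addition, and they determine inclusion among compact convex sets. We may therefore cancel $V(0,R)$ from both sides, as in Rådström (1952). This gives $\Gamma_s+V(0,a)\subset\Gamma_{s+C_a}$, and hence

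$$|\rho(x+z)-\rho(x)|\le C_a\qquad\text{for all }x\text{ and all }|z|\le a .\tag{7}$$

In particular, $\omega$ is finite everywhere.

**Step 3: the sharp constant.** By (7), the left side of (6) is at least $\rho(y)-C_R$. Take $\theta=-z$ and the supremum over $y$ to get

$$\omega(z)\le C+t^{-1}\int g_0^A(x)\,\rho(x+z)\,dx .\tag{8}$$

Put $W=\|g_0\|_A^A/t$. Given $\delta>0$, choose $a$ with $t^{-1}\int_{|x|>a}g_0^A\le\delta$. In (8) use

$$\rho(x+z)\le\rho(z)+C_a\quad(|x|\le a),\qquad \rho(x+z)\le\rho(x)+\omega(-z)\quad(|x|>a).$$

Since $L_{g_0}(0)<\infty$, we obtain

$$\omega(z)\le C(\delta)+W\rho(z)+\delta\,\omega(-z).\tag{9}$$

Applying (9) to $-z$ with $\delta=1$, and then (4), gives $\omega(-z)\le C+(W+1)\omega(z)$. Substituting this in (9),

$$\{1-\delta(W+1)\}\,\omega(z)\le C'(\delta)+W\rho(z).$$

Divide by $\rho(z)$, let $|z|\to\infty$, and then let $\delta\to0$. We find

$$\kappa\le W\le\left\{\frac{(1-\epsilon)\|g\|_A+\gamma}{\epsilon m-\gamma}\right\}^A .$$

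Letting $\gamma\to0$ shows that $\epsilon$ is at most the right side of (5). ∎

**Remark 3.1.** For $g=f$ and $m=\|f\|_A$, the breakdown point is $1/(1+\kappa^{1/A})$. The case $\alpha=\lambda=0$ gives $1/(1+\kappa)$ for the maximum likelihood functional. When $A>1$, (5) tends to zero as $m\to\infty$, so some bound on the concentration of the contamination is unavoidable.

**Corollary 3.2.** *Let $B\le0$, let $g=f$ be the $d$-variate $t$ density with $\nu>0$ degrees of freedom, and let $m=\|f\|_A$. The breakdown point is $1/2$ if $B\ge-1/(\nu+d)$, and $0$ otherwise.*

*Proof.* Write $\langle x\rangle=(\nu+|x|^2)^{1/2}$, a 1-Lipschitz function. Then $f\propto\langle x\rangle^{-(\nu+d)}$. Condition (G) holds because $\langle x-\theta\rangle/\langle x\rangle\le1+|\theta|/\sqrt\nu$.

If $B<0$, then $\rho\propto\langle x\rangle^q$ with $q=b(\nu+d)$. For $q\le1$,

$$|\langle x\rangle^q-\langle x+z\rangle^q|\le|z|^q\le\langle z\rangle^q,$$

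so $\kappa=1$. For $q>1$ we have $\omega(z)=\infty$ for all $z\ne0$.

If $B=0$, then $\rho=(\nu+d)\log(\langle x\rangle/\sqrt\nu)$ and $\omega(z)\le(\nu+d)\log(1+|z|/\sqrt\nu)$. Again $\kappa=1$. ∎

**Example 3.1 (A convex, robust criterion with the efficient influence function).** In the $t$ model take $\alpha=0$ and $\lambda=1/(\nu+d)$. For the Cauchy model on the line this is $\lambda=1/2$. The criterion is a multiple of

$$\int h^{1+\lambda}(x)\,\langle x-\theta\rangle\,dx .$$

Unlike the likelihood criterion, it is strictly convex in $\theta$ and so has a unique minimizer. Matching the divergence to the power of the density which is convex is an idea used in density estimation by Koenker and Mizera (2010). By Corollary 3.2 the breakdown point is $1/2$.

Let $u$ be the score at $\theta=0$, let $I$ be the Fisher information, and let $h=(1-\epsilon)f+\epsilon k$ with $k$ bounded and of bounded support. At $(\epsilon,\theta)=(0,0)$, the derivatives of $\nabla L_h$ in $\epsilon$ and $\theta$ are $-\lambda(1+\lambda)\int uk$ and $\lambda(1+\lambda)I$. The implicit function theorem gives

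$$T(h)=\epsilon I^{-1}\int uk+o(\epsilon),$$

so the influence function is that of maximum likelihood. Any increase in $\lambda$ lowers the breakdown point to zero.

**Example 3.2 (Intermediate values).** Let $d=1$ and $0<b<1$. Take $f(x)\propto(1+x^2/\sigma_\pm^2)^{-1/(2b)}$, with scale $\sigma_+$ for $x\ge0$ and scale $\sigma_-\le\sigma_+$ for $x<0$. Then $\rho$ is convex, with limiting slopes proportional to $-1/\sigma_-$ and $1/\sigma_+$. Hence $\kappa=\sigma_+/\sigma_-$, and every value in $(0,1/2]$ occurs as $\epsilon^*(f,\|f\|_A)$.

## 4. The Boundary $B=-1/d$

### 4.1. Arbitrary Location Densities

Corollary 3.2 reaches every $B\in(-1/d,0]$ by taking $\nu$ small. We now show that no location model satisfying (G) goes further. The reason is that stability forces tails too heavy to be integrable.

**Lemma 4.1.** *Let $B<0$, let $\rho$ be locally integrable, and let $w$ be a bounded density of bounded support. Suppose that (3) holds for all $\theta$ and all large $|y|$, with $L_{g_0}$ locally bounded. Then there are $r,c>0$ such that*

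$$F(V(y,r))\ge c\,(1+|y|)^{-1/b}\qquad\text{for all }y.\tag{10}$$

*Inequality (10) is impossible if $b\ge1/d$.*

*Proof.* Let $U(y)$ denote the left side of (3). If $|y-y'|\le1$ and $|\tau|\le R$, then $y'-\tau=y-\theta$ for some $|\theta|\le R+1$. Hence, for large $|y|$,

$$U(y)\le U(y')+C\qquad\text{whenever }|y-y'|\le1 .$$

Also $U\le\rho_w$ is locally bounded. Moving from $y$ towards the origin in unit steps gives $U(y)\le C(1+|y|)$ for all $y$.

Let $w$ be supported in $V(0,a)$. For $|\tau|\le R$, Jensen's inequality gives

$$\rho_w(y-\tau)\ \ge\ \Big\{\int w(x)f(x+y-\tau)\,dx\Big\}^{-b}\ \ge\ \{\|w\|_\infty F(V(y,R+a))\}^{-b}.$$

The two bounds prove (10) with $r=R+a$.

The integral over $y$ of the left side of (10) is $|V(0,r)|$. The integral of the right side is infinite when $1/b\le d$. ∎

**Theorem 4.2.** *Let $B\le0$.*

*(a) If $B\le-1/d$, then $\epsilon^*(g,m)=0$ for every density $f\in L^{1+\alpha}$ on $\mathbb R^d$, every $g$ satisfying (G), and every $m>0$.*

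*(b) If $B>-1/d$, there is a $t$ density $f$ with $\epsilon^*(f,\|f\|_A)=1/2$.*

*Proof.* Absence of breakdown at any $\epsilon$ gives (3), so (a) follows from Lemma 4.1. For (b), apply Corollary 3.2 with $\nu$ so small that $b(\nu+d)\le1$. ∎

Part (a) uses a cube of fixed size, so the contaminating densities which cause breakdown are uniformly bounded. Their $L^A$ norms may be as small as we please.

On the line, Pearson's chi-square is exactly the first PD member with $\lambda>0$ to which part (a) applies. The value $\lambda=2/3$ of Cressie and Read still attains $1/2$, in $t$ models with $\nu\le1/2$. Table 1 lists some boundaries.

**Table 1.** Boundary values of $\lambda$ for $d=1$, $g=f$ and $m=\|f\|_A$.

| | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1/2$ |
|---|---|---|---|
| End of the region $B>0$ | 0 | 1/3 | 1 |
| Last value with $\epsilon^*=1/2$, $t_3$ model | 1/4 | 2/3 | 3/2 |
| Last value with $\epsilon^*=1/2$, Cauchy model | 1/2 | 1 | 2 |
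| First value with $\epsilon^*=0$ in all models satisfying (G) | 1 | 5/3 | 3 |

**Remark 4.1.** Condition (G) cannot simply be dropped from part (a). If $g=f\propto e^{-\cosh x}$, then $L_g(\theta)=\infty$ for $|\theta|>\log(A/b)$, and the population functional cannot leave a bounded interval. The next result shows that this gives no protection to the estimator computed from data.

### 4.2. The Kernel Based Estimator

Following Beran (1977), let $\hat g=n^{-1}\sum_iK(\cdot-X_i)$ and estimate $\theta$ by $T(\hat g)$. Here $K$ is a fixed bounded density of bounded support, with the bandwidth absorbed into it. We add $j$ arbitrary points to the sample and recompute the estimate with the same $K$. Breakdown means that the resulting estimates form an unbounded set.

**Corollary 4.3.** *Let $B\le0$, let $\rho$ be locally integrable, and fix any sample.*

*(a) If $B<0$ and (10) fails for all $r,c>0$, then one added point causes breakdown. This covers every such $f$ when $B\le-1/d$, and the $t$ model when $B<-1/(\nu+d)$.*

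*(b) Let $f$ be unimodal with $\kappa<\infty$, and put $j^*=n\|\hat g\|_A/(\kappa^{1/A}\|K\|_A)$. Then $j<j^*$ added points cannot cause breakdown, and $j>j^*$ added points can.*

*Proof.* Put $\epsilon=j/(n+j)$. The density $\hat g$ satisfies (G), and any average of translates of $K$ belongs to $\mathcal K_m$ with $m=\|K\|_A$. Step 1 of the proof of Theorem 3.1 gives the first half of (b).

Now place all $j$ points at $y$. For large $|y|$ the supports of $\hat g$ and $K(\cdot-y)$ are disjoint. Absence of breakdown therefore gives (3) for large $|y|$, with

$$w=K^A/\|K\|_A^A,\qquad t=(\epsilon\|K\|_A)^A,\qquad g_0=(1-\epsilon)\hat g .$$

Lemma 4.1 proves (a).

In (b), $\omega$ is locally bounded by Step 1, so $\rho_w-\rho$ is bounded and a bound of the form (7) holds. Hence

$$\rho(y)\le C+\rho(y-\theta)+t^{-1}L_{g_0}(\theta)$$

for large $|y|$, and for all $y$ after enlarging $C$. This is (8). Step 3 now gives $\kappa\le\|g_0\|_A^A/t$, which says that $j\le j^*$. ∎

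## 5. Beyond the Location Model

### 5.1. Unknown Scale

Let $\theta=(\mu,\sigma)$, $f_\theta(x)=\sigma^{-d}f((x-\mu)/\sigma)$, $g=f$ and $M=\int f^{1+\alpha}$. The part of (1) which depends on $\theta$ is

$$H_h(\theta)=\frac{M}{A}\sigma^{-d\alpha}+\begin{cases}\dfrac{1+\alpha}{Ab}\displaystyle\int h^Af_\theta^{-b},&B<0,\\[2mm] -\displaystyle\int h^A\log f_\theta,&B=0.\end{cases}$$

Absence of breakdown at $\epsilon$ now means that, for all $k\in\mathcal K_m$, minimizers exist and lie in one compact subset of $\mathbb R^d\times(0,\infty)$.

**Theorem 5.1.** *(a) If $B<0$, the breakdown point is zero for every unimodal $f$ and every $m>0$.*

*(b) If $B=0$ and $\alpha>0$, the breakdown point is $1/2$ for the $t$ density with $\nu=d$ and $m=\|f\|_A$.*

*Proof.* (a) After a reparametrization we may put a mode of $f$ at 0, so that $f$ is nonincreasing along rays. Fix a small cube $Q\subset V(0,a)$, and let $h_y$ be given by Lemma 2.1 for $Q+y$.

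Take $\theta=(0,|y|)$ with $|y|$ large. Then $f_\theta^{-b}(x)=|y|^{db}\rho(x/|y|)$. The factor $\rho(x/|y|)$ is at most $\rho(x)$ everywhere, and is bounded on $Q+y$ uniformly in $y$. Also $\int g_0^A\rho<\infty$, because $\int f^A\rho=M$. The upper bound in (2) gives

$$\inf H_{h_y}\le C|y|^{db}.$$

Suppose that for every $y$ there is a minimizer $\theta$ with $|\mu|\le R$ and $1/R\le\sigma\le R$. The lower bound in (2) and Jensen's inequality give $F_\theta(Q+y)\ge c|y|^{-d}$. But $f_\theta(x)\le R^df((x-\mu)/R)$, so

$$c|y|^{-d}\le R^d\int_{V(y,R+a)}f(z/R)\,dz\qquad\text{for all large }|y|.$$

The right side is integrable in $y$ and the left side is not. This is a contradiction.

(b) Put $N(x)=(d\sigma^2+|x-\mu|^2)^{1/2}$ and $r=\max(1,\sigma,|\mu|)$, and let $\ell=d\log(r^2/\sigma)\ge d\log r$. Then

$$\Delta(x):=\log\frac{f(x)}{f_\theta(x)}=-d\log\sigma+2d\log\frac{N(x)}{\langle x\rangle},$$

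$$H_h(\theta)-H_h(0,1)=\frac MA(\sigma^{-d\alpha}-1)+\int h^A\Delta .$$

Since $\langle x\rangle\le\sqrt d+|\mu|+|x-\mu|\le C(r/\sigma)N(x)$, we have $\Delta\ge-\ell-C$ everywhere. On a fixed ball $|x|\le a$ we have $N(x)\ge cr$ once $r$ exceeds some $r_0$, and there $\Delta\ge\ell-C$.

Let $\epsilon<1/2$. As in Step 1 of Theorem 3.1, we can choose $a$ and $\beta>0$ so that, for all $k\in\mathcal K_m$,

$$\int_{|x|\le a}h^A-\int_{|x|>a}h^A\ge\beta,\qquad \int h^A\le M .$$

For $r\ge r_0$, therefore, $H_h(\theta)-H_h(0,1)\ge\beta\ell-C$. For $r<r_0$ the difference is at least $(M/A)\sigma^{-d\alpha}-M\ell-C$. These bounds do not depend on $k$, and they tend to infinity as $\theta$ leaves compact sets. On compact sets of $\theta$ the function $\Delta$ is uniformly bounded, so $H_h$ is continuous. Minimizers thus exist and remain in one compact set.

At $\epsilon=1/2$, the density $\{f+f(\cdot-y)\}/2$ is the translate by $y$ of $\{f+f(\cdot+y)\}/2$. Their minimizers cannot both remain bounded as $|y|\to\infty$, so there is breakdown. ∎

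### 5.2. The PD Family in General Models

For $\alpha=0$ the obstruction of Section 4 needs no group structure. Let $\{f_\theta\}$ be densities on any measure space, indexed by a geodesic metric space $(\Theta,D)$. Fix $\lambda>0$ and $\theta_0\in\Theta$. The minimum PD functional minimizes $\Psi(h,\theta)=\int h^{1+\lambda}f_\theta^{-\lambda}$. We assume the following.

**(M1)** For each $r$, $\sup\{\Psi(f_\eta,\theta):D(\eta,\theta)\le r\}<\infty$.

**(M2)** For each $r$, the densities $f_\theta$ with $D(\theta,\theta_0)\le r$ have an integrable envelope $\phi_r$.

Call the functional *uniformly stable* if there are $\epsilon\in(0,1)$ and $R$ with the following property. For all $\theta,\eta$ and every density $k\le f_\theta+f_\eta$, some minimizer for $(1-\epsilon)f_\theta+\epsilon k$ lies within distance $R$ of $\theta$.

**Theorem 5.2.** *Assume (M1), (M2) and uniform stability. If $\eta_1,\eta_2,\ldots$ admit disjoint sets $E_j$ with $\inf_jF_{\eta_j}(E_j)>0$, then*

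$$\sum_j\{1+D(\theta_0,\eta_j)\}^{-1/\lambda}<\infty .$$

*Proof.* Fix $\eta$, and put $U(\theta)=\inf\{\Psi(f_\eta,\tau):D(\tau,\theta)\le R\}$. Given $\theta$, choose $s\in[1-\epsilon,1]$ so that $h=\max(sf_\theta,\epsilon f_\eta)$ is a density. Then $h$ is a contamination of the permitted kind, and

$$\epsilon^Af_\eta^A\le h^A\le\epsilon^Af_\eta^A+f_\theta^A .$$

Comparing a minimizer near $\theta$ with an arbitrary $\tau$ gives

$$U(\theta)\le\Psi(f_\eta,\tau)+\epsilon^{-A}\Psi(f_\theta,\tau).$$

By (M1), $U(\theta)\le U(\theta')+C$ whenever $D(\theta,\theta')\le1$, with $C$ independent of $\eta$. Since $U(\eta)\le1$, unit steps along a geodesic give $U(\theta_0)\le C\{1+D(\theta_0,\eta)\}$.

Hölder's inequality gives $F_\eta(E)^{1+\lambda}\le\Psi(f_\eta,\tau)F_\tau(E)^\lambda$. Taking $\eta=\eta_j$, $E=E_j$ and $D(\tau,\theta_0)\le R$, we obtain

$$\int_{E_j}\phi_R\ge c\{1+D(\theta_0,\eta_j)\}^{-1/\lambda}.$$

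Summing over $j$ and using (M2) completes the proof. ∎

**Remark 5.1.** Under (M1) and (M2), a single such sequence with $D(\theta_0,\eta_j)=O(j)$ rules out uniform stability for $\lambda\ge1$, including Pearson's chi-square. A sequence with $D(\theta_0,\eta_j)=O(\log j)$ rules it out for every $\lambda>0$.

## 6. Concluding Remarks

For contamination of bounded $L^A$ norm, and under (G), the breakdown point $1/2$ survives beyond $B>0$ in heavy tailed location models. It can be attained for every $B\in(-1/d,0]$, and no positive breakdown point is possible for $B\le-1/d$. This extra range shrinks with the dimension, and in unimodal models its part with $B<0$ disappears once the scale is estimated. Its practical value also depends on the smoothing: when $A>1$, Corollary 4.3 shows that narrow kernels favour tied outliers.

The results extend the warning of Ghosh et al. (2017) about local diagnostics. Their second order analysis depends on $\lambda$ through the curvature $A-1$, which is positive throughout the region $B<0$. Yet for each fixed $B\in(-1,0)$, location models on the line realize every breakdown point from 0 to $1/2$. Among unimodal models the value is decided by the tails, through the single number $\kappa$.
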